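\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{{\cal D}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cB}{{\cal B}}
\newcommand{\vs}{{\boldsymbol\sigma}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Three Drivers Are Enough -- The Worst Case of Simultaneous Selfish Re-routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drivers who read the same traffic report may change their routes at the same time. In the model of Po, Yeung and Saad, $M$ vehicles travel to one destination on a network of $N$ nodes, a link with load $I$ costs each of its users $I^{\gamma-1}$, and in every round $k$ randomly chosen vehicles move to their cheapest routes. We determine for which $M$, $k$ and integer $\gamma\ge2$ the traffic settles quickly on every network. If $k=1$, or if $k=M$ and either $M=2$ or $\gamma=2$, it reaches an equilibrium or a cycle of length two in polynomial expected time, when ties favor recent routes. \emph{In every other case, including three vehicles of which two re-route, predicting the long-run traffic from given initial routes is PSPACE-complete}, and some networks have transients or cycles of length $\exp(N^{c})$ with $c>0$. For $2\le k<M$, starting from the unique shortest or socially optimal routes does not prevent this. The long transients then occur with five vehicles, and prediction is PSPACE-complete when the number of vehicles is part of the input.
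\end{abstract}

\maketitle

\section{Introduction}

Route guidance is useful only if one can anticipate how drivers will respond to it. When all vehicles head for a common destination, socially optimal routes can be found efficiently~\cite{ys}, and so can a Nash equilibrium, by a minimum-cost flow computation~\cite{fpt}. Neither calculation says where the traffic goes when drivers keep revising their routes from day to day.

Po, Yeung and Saad~\cite{pys} studied this process in a model with identical links. Vehicles begin on shortest or socially optimal routes, and in each round a random fraction $f_{\rm s}$ of them responds selfishly to the traffic of the previous round. Their simulations show quick convergence when $f_{\rm s}$ is small, fluctuations when it is large, and, in an example with $f_{\rm s}=1$, an alternation between two configurations. This raises a question about the model itself. \emph{How many vehicles may be present, and how many may re-route together, before quick settling fails on some network?}

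Two standard arguments give partial answers. Moves made one at a time decrease Rosenthal's potential~\cite{ros}, and fully synchronous moves with symmetric pair interactions end in cycles of length at most two~\cite{go,ps}. For concurrent moves, convergence results exist for protocols that damp the switching probabilities~\cite{ber,abfh}, and synchronous moves have been studied in random potential games~\cite{amp}. The lower bounds known to us use resources that the model of Ref.~\cite{pys} lacks. Exponentially long improvement sequences in congestion games use exponentially large delays and many players~\cite{fpt,arv}. Hardness with few players has been shown for player-specific costs~\cite{as}, and hardness of verifying convergence for adversarial schedules~\cite{efsw}. The closest work concerns symmetric threshold networks, which can simulate polynomial-space computations if they are given exponentially large weights~\cite{orp} or a suitably designed periodic schedule~\cite{gmst}. There the number of agents grows with the computation.

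Here we answer the question for all numbers of vehicles, all numbers of simultaneous movers and all integer cost exponents $\gamma\ge2$. The two standard arguments turn out to cover every case in which quick settling is guaranteed. In all other cases three vehicles can carry out an arbitrary polynomial-space computation, although the links are identical and we have no control over the schedule. We take the plan of a clock driving a circuit from Refs.~\cite{orp,gmst}, and the use of crossing straight routes to encode interactions from Ref.~\cite{arv}. We add a network in which one vehicle stores many variables along its route while congestion keeps the others off that route. We also build two clocks, one driven by accidental simultaneous moves and one by the curvature of the link cost.

Section~\ref{model} defines the dynamics and the prediction problem. Section~\ref{constr} constructs the network, the tape and the two clocks. Section~\ref{results} derives the classification and treats recommended initial routes, and Sec.~\ref{concl} concludes.

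\section{Model}\label{model}

Vehicles $\nu=1,\dots,M$ travel from distinct origins to a destination $\cD$ on an undirected graph with $N$ nodes. The route $\sigma^\nu$ is a simple path, regarded as a set of links, and $\vs$ denotes the configuration of all routes. Let $I_e$ be the number of vehicles on link $e$, and $I_e^{\setminus\nu}$ the number other than $\nu$. As in Ref.~\cite{pys}, the social cost and the individual cost of a route $\sigma$ are
\begin{equation}
\cH(\vs|\gamma)=\frac1M\sum_e I_e^{\gamma},\qquad
\cC_\nu(\sigma|\vs)=\sum_{e\in\sigma}\bigl(1+I_e^{\setminus\nu}\bigr)^{\gamma-1}.
\end{equation}
In our constructions, vehicles that share a link cross it in the same direction, so counting flows with signs makes no difference. Throughout, $\gamma\ge2$ is a fixed integer and $\lambda=2^{\gamma-1}\ge2$. We write $[\,\cdot\,]$ for an indicator. A \emph{road} of length $x$ is a path of $x$ links.

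In each round, a uniformly random set of $k=f_{\rm s}M$ vehicles is selected, independently of the past. Each selected vehicle moves to a cheapest route against the configuration at the start of the round. Among cheapest routes it prefers its current one, then the one it had a round earlier, and otherwise it follows a fixed shortest-path algorithm. A \emph{Nash equilibrium} is a configuration in which every vehicle has a cheapest route. It is never left.

We formalize prediction as the promise problem \textsc{Forecast}. Its input is a network, initial routes and a set $S$ of links. The task is to decide whether the probability that $S$ carries traffic in all sufficiently late rounds is at least $2/3$ or at most $1/3$. The graph is listed link by link, so the input contains no large numbers.

The parameters fall into three regimes:
\begin{enumerate}
\item $k=1$, or $k=M$ with $M=2$ or $\gamma=2$;
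\item partial re-routing, $2\le k\le M-1$;
\item synchronous re-routing, $k=M\ge3$, with $\gamma\ge3$.
\end{enumerate}

\section{Analytical Construction}\label{constr}

We first show that three vehicles $A$, $B$ and $G$ can be made to minimize a prescribed energy of many variables. We then choose energies that produce a tape and a clock. Any further vehicles start on pendant nodes attached to $\cD$ and never move.

\subsection{From an energy to a road network}\label{embed}

Consider finite-valued variables $X_0,\dots,X_n$ and $X_G$, with $n\ge3$. We call them \emph{blocks}, and call their values \emph{lanes}. Vehicle $A$ owns the odd blocks, $B$ owns the even blocks, and $G$ owns $X_G$. The pairs $(X_i,X_{i+1})$ and $(X_i,X_G)$ are \emph{adjacent}. Adjacent blocks have different owners.

Give each lane $p$ an integer weight $w_p\ge0$, and each pair of lanes $p,q$ of adjacent blocks an integer weight $w_{pq}\ge1$. When one lane is chosen in every block, the energy $E$ is the total weight of the chosen lanes and their pairs. Up to an additive constant, every sum of integer-valued functions of adjacent pairs has this form. We build the network at three length scales.

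\emph{Skeleton.} Take nodes $P_1,\dots,P_n$, $Q_1,\dots,Q_{n-1}$ and $\cD$, with the following weighted edges. A \emph{bundle} will consist of one road for each lane of a block, and a \emph{lock} of a single road.
\begin{center}
\begin{tabular}{lcl}
edge & weight & role\\ \hline
$P_iP_{i+1}$ & 9 & bundle of $X_G$\\
$Q_{i-1}P_i$ and $P_iQ_i$, where defined & 5 & bundles of $X_i$\\
a second edge $P_1Q_1$ & 3 & lock following $X_0$\\
$Q_iQ_{i+1}$, $1\le i\le n-2$ & 6 & lock following $X_i$\\
$Q_{n-1}\cD$ & 9 & lock following $X_{n-1}$\\
two edges $P_n\cD$ & 6 & locks following $X_n$ and $X_G$
\end{tabular}
\end{center}
Each edge belongs to the owner of the block named. The edges of each vehicle form a path from $P_1$ to $\cD$.

\emph{Junctions.} Replace $P_i$ by a junction where $X_i$ crosses $X_G$, and $Q_i$ by one where $X_i$ crosses $X_{i+1}$. The junction $P_1$ also contains $X_0$. Every adjacent pair then meets in exactly one junction.

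To draw a junction, give its blocks different directions among three unit vectors of the plane at mutual angles of $120^\circ$. Give the lanes of each block distinct positive integer offsets. A lane with direction $\mathbf e$ and offset $h$ is the segment
\begin{equation}
\{x\,\mathbf e+\sqrt3\,h\,\mathbf e^{\perp}:\ -\rho\le x\le\rho\},
\end{equation}
entered at $x=-\rho$, where $\mathbf e^\perp$ is $\mathbf e$ rotated by $90^\circ$. It meets a lane of another block with offset $h'$ at the integer position $x=\pm(h+2h')$. Three lanes of different blocks are concurrent exactly when their offsets sum to zero, so there are no triple points. Put $\rho_0=3\max|h|$ and $\rho=2\rho_0+1$. The crossings cut each lane into \emph{pieces}, and each end piece has length at least $\rho-\rho_0$.

The road of a lane in a bundle joins the exit end of that lane in one junction to its entry end in the next. In the first junction of a block $X$, merge its entry ends into a node ${\rm in}(X)$. In its last junction, merge its exit ends into ${\rm out}(X)$. The lock following $X_i$ runs from ${\rm out}(X_i)$ to ${\rm in}(X_{i+2})$ for $i\le n-2$. The last three locks run from the out-nodes of their blocks to $\cD$. The origins of $A$, $B$ and $G$ are ${\rm in}(X_1)$, ${\rm in}(X_0)$ and ${\rm in}(X_G)$.

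\emph{Short roads.} Replace the crossing of lanes $p$ and $q$ by a road of length $w_{pq}$, which both lanes enter at one end and leave at the other. Insert one more road in the first piece of each lane $p$, so that the short roads on $p$ have total length $W+(\lambda-1)w_p$, where $W$ is a common constant.

Finally, let the integer $\Lambda_1$ exceed twice the total cost of all short roads under any traffic, and turn each piece of length $x$ into a road of length $x\Lambda_1$. Let $\Lambda_2$ exceed twice the total cost of all junctions under any traffic, and give the roads of a skeleton edge of weight $x$ the length $x\Lambda_2$. A link never costs more than $M^{\gamma-1}$. The network therefore has size polynomial in $M$, the number of lanes and the largest weight.

Call a route \emph{regular} if it follows one lane of each block of its vehicle, together with that vehicle's locks.

\begin{lemma}\label{lem1}
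If $A$, $B$ and $G$ have regular routes, the cheapest routes of each are exactly its regular routes that minimize $E$ over its own blocks.
\end{lemma}

\pf A lock of another vehicle is occupied, so it costs at least twice its length. Accordingly, double the weights of these locks in the skeleton. Define a potential $\pi$ on the skeleton for each vehicle by
\begin{align*}
G:&\quad \pi(P_i)=9(i-1),\quad \pi(Q_i)=\pi(P_i)+\tfrac92,\\
A,B:&\quad \pi(P_i)=8(i-1),\quad \pi(Q_i)=\pi(P_i)+3+2\,[\text{the vehicle owns }X_i],
\end{align*}
and $\pi(\cD)=\pi(P_n)+6$. Along each of the vehicle's own edges, $\pi$ rises by exactly the weight. On the other edges, the differences of $\pi$ compare with the weights as follows.
\begin{center}
\begin{tabular}{c|cccccc}
 & bundle of $X_G$ & bundle of $X_i$ & lock $P_1Q_1$ & $Q_iQ_{i+1}$ & $Q_{n-1}\cD$ & $P_n\cD$\\ \hline
$G$ & -- & $4.5<5$ & $4.5<6$ & $9<12$ & $10.5<18$ & $6<12$\\
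$A,B$ & $8<9$ & $3<5$ & $5<6$ & $10<12$ & $11<18$ & $6<12$
\end{tabular}
\end{center}
A route that uses another vehicle's edge, or one of its own backwards, thus pays at least $\Lambda_2/2$ extra. This is more than it can save in the junctions. Hence a cheapest route follows its own edges in order, and crosses each of its junctions from an entry end to an exit end of its own block.

Consider one such passage, with the short roads contracted and lengths in units of $\Lambda_1$. A single lane has length $2\rho$, and its pieces carry no other traffic. A passage through a merged end of another block contains four end pieces, so its length is at least $4(\rho-\rho_0)=2\rho+2$. Any other passage is a plane curve whose projection on $\mathbf e$ advances by $2\rho$. A piece of another block has length at least $1$ and projects to half its length. Leaving the lane therefore costs at least $\Lambda_1/2$ extra, which is more than can be saved on the short roads. So every cheapest route is regular.

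On a regular route, lane $p$ costs
\begin{equation}\label{lanecost}
{\rm const}+(\lambda-1)\Bigl(w_p+\sum_{q\ {\rm occupied}}w_{pq}\Bigr),
\end{equation}
where the constant depends only on the block. Summing over the blocks of the vehicle proves the claim.\eop

From now on, each block of a selected vehicle moves to a lane that minimizes $E$. We use energies of the form
\begin{equation}\label{lex}
E=\sum_{r=1}^{10}K^rE_r ,
\end{equation}
where the $E_r$ are integer-valued and $K$ exceeds the sum of their ranges. Minimizing $E$ then means minimizing $E_{10}$ first, then $E_9$, and so on.

\subsection{A tape driven by a clock}\label{tape}

Fix a deterministic Turing machine that works on $n-2$ cells and shifts its head at every move. If it halts, it does so on the leftmost cell, in an accepting or a rejecting state. Place one cell between each two consecutive \emph{sites} $2,\dots,n$. The symbol in a cell records the tape letter and, if the head is there, the state.

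At step $\ell=0,1,2,\dots$, every site $i\equiv\ell\pmod 2$ reads and rewrites its neighboring cells. If the head is in one of them and is about to move to the other, the site performs that move. Otherwise it changes nothing. Until the machine halts, it makes a move at least every second step. We call the symbols read and written at step $\ell$ the \emph{true} inputs and outputs of that step.

For $i\ge2$, the block $X_i$ consists of three \emph{gates}, one for each \emph{layer} $j\in\mathbb Z_6$ with $j\equiv i\pmod 2$. A gate is either blank or holds an input symbol for each neighboring cell. In the second case, its outputs are the symbols that site $i$ would write. For each cell and each $j$, a \emph{wire} joins the neighboring gate of layer $j-1$ to the neighboring gate of layer $j$. The wire is \emph{matched} if both gates are nonblank and, on that cell, the output of the first equals the input of the second.

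The block $X_G$ contains a variable $g\in\mathbb Z_6$, which \emph{enables} the layers $g-2$, $g-1$ and $g$, as in the multiphase clocking of digital circuits. Set
\begin{align}
E_5&=\#\{\text{enabled blank gates}\}+\#\{\text{disabled nonblank gates}\},\\
E_4&=-\#\{\text{matched wires}\}.
\end{align}
Gates will not occur in any higher term. On being updated, a disabled gate therefore becomes blank, and an enabled gate takes a nonblank value that matches as many wires as possible.

The clock will advance $g$ one unit at a time. We number the resulting \emph{phases} $\ell=2,3,\dots$, so that the rounds of phase $\ell$ start with $g\equiv\ell\pmod 6$. Let $T_\ell$ be the following condition, with layers read modulo 6:
\begin{itemize}
\item layers $\ell+1$ and $\ell+2$ are blank, and layers $\ell-2$ and $\ell-1$ have no blank gate;
\item nonblank gates in layers $\ell-3,\dots,\ell$ have the true outputs of the corresponding steps;
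\item nonblank gates in layers $\ell-1$ and $\ell$ also have the true inputs.
\end{itemize}
Initially, layers 0 and 1 hold their true inputs and the others are blank, so $T_2$ holds.

\begin{lemma}\label{lem2}
During phase $\ell$, any simultaneous update of tape blocks preserves $T_\ell$. Once every tape block has been updated in that phase, $T_{\ell+1}$ holds as well.
\end{lemma}

\pf By $T_\ell$, the true inputs of an enabled gate match all of its wires to nonblank gates. Its new value therefore matches all these wires too. In layers $\ell-1$ and $\ell$, the preceding layer has no blank gate, so the new inputs, and hence the outputs, are true. In layer $\ell-2$, the following layer has no blank gate, so the new outputs are true. All other gates can only become blank. After every block has been updated, layer $\ell$ has no blank gate and layer $\ell-3\equiv\ell+3$ is blank, which gives $T_{\ell+1}$.\eop

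\subsection{A clock driven by simultaneous moves}\label{clock}

Let $2\le k\le M-1$. A move by a single vehicle lowers $E$, so a lasting clock must gain energy from simultaneous moves. We repeatedly offer $A$ and $B$ a small incentive to enter the same long road. If they happen to enter it together, $G$ can use the resulting rise in energy to advance the phase. A counter supplies many attempts in each phase.

\subsubsection{The energy and the responses}

Let $L=3M^9s$, where $s$ is a positive integer parameter. The clock blocks are
\begin{equation}
X_1=\bigl(d_A,(a_j),\bar g,\bar z\bigr),\qquad X_0=\bigl(d_B,(b_j)\bigr),\qquad X_G=\bigl(g,z,(c_j)\bigr).
\end{equation}
Here $d_A,d_B,g,\bar g\in\mathbb Z_6$, the counters $z,\bar z$ lie in $\{0,\dots,2L^2-1\}$, and $a_j,b_j,c_j\in\{0,1\}$ for $j\in\mathbb Z_6$. We call $(a_j,b_j,c_j)$ \emph{collider} $j$, and say that it is \emph{at rest} when it equals $(0,0,0)$. Its \emph{trigger} is $\tau_j=[g=j]\,[\lfloor z/L\rfloor\text{ is odd}]$. The \emph{stop signal} is on when a nonblank gate of site 2 outputs a symbol with a halting state.

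Put $u(0)=0$, $u(1)=1$ and $u=3$ elsewhere on $\mathbb Z_6$. The remaining terms of Eq.~(\ref{lex}) are
\begin{align*}
E_{10}&=\textstyle\sum_j a_jb_j, &
E_9&=\textstyle\sum_j c_j(3-2a_j-2b_j),\\
E_8&=\textstyle\sum_j c_j\bigl([d_A\ne j+1]+[d_B\ne j+1]\bigr), &
E_7&=[d_A\ne d_B],\\
E_6&=u(d_A-g)+u(d_B-g), &
E_3&=[\text{stop}]\,[z\ne0],\\
E_2&=-(z+\bar z+2)\,[g=\bar g]\,[z-\bar z\in\{0,1\}]-[g\ne\bar g]\,[z=0], &
E_1&=\textstyle\sum_j(a_j+b_j)(1-2\tau_j).
\end{align*}
Each is a sum of functions of adjacent pairs of blocks. The number of lanes and all weights are polynomial in $n$, $M$ and $s$. Reading the terms from the highest to the lowest gives the following responses.
\begin{enumerate}
\item[(R1)] $a_j\leftarrow\neg b_j\wedge(c_j\vee\tau_j)$, \ $b_j\leftarrow\neg a_j\wedge(c_j\vee\tau_j)$, \ and \ $c_j\leftarrow a_j\wedge b_j$.
\item[(R2)] If all $c_j$ vanish, each of $d_A,d_B$ copies the other. If exactly one $c_j$ equals 1, each takes the value $j+1$.
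\item[(R3)] $g\leftarrow j$ if the set $\{d_A,d_B\}$ is $\{j\}$ or $\{j,j+1\}$.
\item[(R4)] $(\bar g,\bar z)\leftarrow(g,z)$. If the stop signal is on, or the new value of $g$ differs from $\bar g$, then $z\leftarrow0$. Otherwise $z\leftarrow\min(\bar z+1,2L^2-1)$.
\end{enumerate}

\subsubsection{The probability of completing a phase}

Record a round by the members of $\{A,B,G\}$ that are selected in it. A given pair is selected without the third vehicle with probability
\begin{equation}
\frac{k(k-1)(M-k)}{M(M-1)(M-2)}\ge M^{-3}.
\end{equation}
A given word of three pairs thus occupies the next three rounds with probability at least $M^{-9}$. We need two such words.

The \emph{calming word} is $AG,AG,AB$. It brings to rest any collider whose trigger is off. Indeed, (R1) gives $a_jb_j=0$ after the first round, $c_j=0$ after the second, and $a_j=b_j=0$ after the third. The collider then stays at rest while its trigger is off.

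The \emph{firing word} is $AB,AG,AB$. Suppose it starts with collider $j$ at rest and $\tau_j=1$, and the other colliders stay at rest. Then $a_j=b_j=1$ after the first round, $c_j=1$ after the second, and $d_A=d_B=j+1$ after the third.

Say that phase $\ell$, with $j=\ell\bmod6$, \emph{starts properly} if $T_\ell$ holds, $g=d_A=d_B=j$, $z=0$, $\bar g\ne j$, and all colliders except possibly $j-1$ are at rest. We choose the initial state so that phase 2 starts properly with all colliders at rest. The \emph{final} phase is the first $\ell\ge2$ such that site 2 writes a halting symbol at some step up to $\ell$. By Lemma~\ref{lem2}, the stop signal is off in earlier phases that start properly. In the final phase it is on from the first update of $X_2$ onwards.

\begin{lemma}\label{lem3}
Let $2\le k\le M-1$, and suppose that a phase no later than the final one starts properly. Given the past, the following holds except with probability $\delta=(L+M+1)e^{-s}$. If the phase is not final, the next phase starts properly. If it is final, a Nash equilibrium is reached within it.
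\end{lemma}

\pf Suppose first that the phase is not final. By (R4), $z$ stays at 0 until $(\bar g,\bar z)=(j,0)$. After that, $z$ and $\bar z$ increase alternately by one as $G$ and $A$ are selected. Divide the range of $z$ into $2L$ intervals of length $L$. They are alternately \emph{pauses}, with all triggers off, and \emph{attempts}, with only $\tau_j$ on. Unless the phase ends first, $z$ almost surely enters every interval, and spends at least $L$ rounds in each.

We exclude three events, bounding each by the strong Markov property.
\begin{itemize}
\item Some vehicle is not selected in the first $L$ rounds. This has probability at most $M(1-1/M)^L\le Me^{-s}$.
\item Some pause begins, and the next $L$ rounds do not contain the calming word. This has probability at most $L(1-M^{-9})^{L/3}\le Le^{-s}$.
\item All $L$ attempts begin, and none opens with the firing word. This has probability at most $(1-M^{-9})^L\le e^{-s}$.
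\end{itemize}

In the first pause only collider $j-1$ can be active, so (R2) keeps $d_A=d_B=j$ and (R3) keeps $g=j$. By the end of this pause that collider is at rest, and every block has been updated. Hence $T_{\ell+1}$ holds and $\bar g=j$.

Afterwards only collider $j$ can be active. By (R2), $d_A$ and $d_B$ stay in $\{j,j+1\}$, and once both equal $j+1$ they stay so for the rest of the phase. By (R3), $g$ cannot change before then. Each attempt begins with collider $j$ at rest, so the firing word produces $d_A=d_B=j+1$ if this has not happened already. At the next selection of $G$ we obtain $g=j+1$ and $z=0$, and the next phase starts properly.

If the phase is final, the stop signal comes on within the first $L$ rounds, while $z<L$. From then on $z$ can change only to 0, so no trigger comes on and $g=d_A=d_B=j$ persists. Almost surely collider $j-1$ comes to rest, $z$ becomes 0, and $(\bar g,\bar z)$ becomes $(j,0)$. Exactly the enabled gates are nonblank, and all wires between them are matched. Every block then minimizes $E$.\eop

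\subsection{A clock for synchronous re-routing}\label{sync}

Now let $k=M\ge3$ and $\gamma\ge3$. A link shared with $x\le2$ other vehicles costs
\begin{equation}
1+(\lambda-1)x+\kappa\,[x=2],\qquad \kappa=3^{\gamma-1}-2\lambda+1 .
\end{equation}
Strict convexity gives $\kappa>0$, whereas $\kappa=0$ for $\gamma=2$. This three-body term can close a descending sequence of lanes into a cycle.

Keep the tape, and take $X_1=d_A$, $X_0=d_B$ and $X_G=g$, all in $\mathbb Z_6$. Let $v$ be symmetric, with $v(j,j+1)=5-j$ for $j=0,\dots,5$ and $v=20$ on all other pairs, including equal ones. Use only the terms $E_4$, $E_5$ and
\begin{equation}
E_6=v(d_A,d_B)+v(d_A,g)+v(d_B,g).
\end{equation}
The weights at $P_1$ are then $w_{pq}=K^6v(p,q)+C$, and we choose the constant $C$ so that $\kappa C\ge20(\lambda-1)K^6$.

In the junction $P_1$, give the lanes $5,0,1,2,3,4$ of each block the offsets $-2,1,5,6,7,8$. The triple points are exactly the three permutations of the lanes $(5,0,0)$. Replace each by a road of length $C$ shared by the three lanes, followed by a road of length $20K^6$ shared by the two lanes numbered 0. Every pair of lanes still shares $w_{pq}$ links. The proof of Lemma~\ref{lem1} applies as before, except that Eq.~(\ref{lanecost}) gains a term $\kappa C$ when the three chosen lanes form one of these triples.

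\begin{lemma}\label{lem4}
If $d_A=d_B=g=j$, then one round later $d_A=d_B=g=j+1$.
\end{lemma}

\pf Measure costs in units of $(\lambda-1)K^6$ and drop a common constant. Lane $j+1$ costs $2(5-j)\le10$. Lane $j-1$ costs $2(6-j)$ if $j\ge1$, and at least 20 if $j=0$, because of the triple. Every other lane costs 40. The tape terms alter these comparisons by less than one unit.\eop

We start from $d_A=d_B=g=2$. Each phase lasts one round, in which every block is updated. By Lemma~\ref{lem2}, the tape follows the machine forever.

\section{Results}\label{results}

\subsection{The cases that settle quickly}

The first regime is covered by the arguments of Rosenthal~\cite{ros}, Goles and Olivos~\cite{go}, and Poljak and S\r{u}ra~\cite{ps}. We include them to make the classification complete.

\begin{theorem}\label{thm1}
On every network and from any initial routes, the following hold. If $k=1$, a Nash equilibrium is reached within $NM^{\gamma+1}$ rounds in expectation. If $k=M$, and $M=2$ or $\gamma=2$, a cycle of length at most two is reached within $O(NM^2)$ rounds. Simulation thus solves \textsc{Forecast} in randomized and deterministic polynomial time, respectively.
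\end{theorem}

\pf For $k=1$, every change of route lowers the nonnegative integer $\sum_e\sum_{x=1}^{I_e}x^{\gamma-1}$, which is at most $NM^\gamma$. Outside equilibrium, a change occurs in each round with probability at least $1/M$.

In the second case, $\cC_\nu(\sigma|\vs)=|\sigma|+(\lambda-1)\sum_{\mu\ne\nu}|\sigma\cap\sigma^\mu|$. Define the symmetric function
\begin{equation}
\cB(\vs,\tilde\vs)=\sum_\nu\Bigl(|\sigma^\nu|+|\tilde\sigma^\nu|+\tfrac12[\sigma^\nu\ne\tilde\sigma^\nu]\Bigr)+(\lambda-1)\sum_{\nu\ne\mu}|\sigma^\nu\cap\tilde\sigma^\mu| .
\end{equation}
Let $\vs_t$ be the configuration after $t$ rounds. Costs are integers, so the tie rule makes $\sigma^\nu_{t+1}$ a minimizer of $\cC_\nu(\sigma|\vs_t)+\frac12[\sigma\ne\sigma_t^\nu]$. It equals $\sigma^\nu_{t-1}$ whenever that route is a minimizer. Hence $\cB(\vs_{t+1},\vs_t)\le\cB(\vs_t,\vs_{t-1})-\frac12$ unless $\vs_{t+1}=\vs_{t-1}$. In the latter case the same rule gives $\vs_{t+2}=\vs_t$, and the cycle persists. Finally, $0\le\cB=O(NM^2)$.\eop

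\subsection{All remaining cases}

\begin{theorem}\label{thm2}
Fix integers $\gamma\ge2$, $M\ge3$ and $2\le k\le M$ with $(k,\gamma)\ne(M,2)$. Then \textsc{Forecast} is PSPACE-complete. Moreover, for some $c>0$ there are arbitrarily large networks, with initial routes, such that:
\begin{enumerate}
\item[(a)] if $k<M$, then with probability at least $1-\exp(-N^c)$ no Nash equilibrium is reached in the first $\exp(N^c)$ rounds;
\item[(b)] if $k=M$, the traffic ends in a cycle of length at least $\exp(N^c)$.
\end{enumerate}
\end{theorem}

\pf \emph{Membership.} The last two configurations form a Markov chain whose states have polynomial size. Call a state good if $S$ carries traffic in every state reachable from it. This can be tested in polynomial space, by Savitch's theorem~\cite{sav}. Up to a null event, $S$ carries traffic in all late rounds exactly when the chain reaches a good state. A probabilistic machine can run the chain in polynomial space and accept when this happens. By Ref.~\cite{bcp}, whether such a machine accepts with probability above $1/2$ is decidable in deterministic polynomial space, even with no bound on its running time. This argument also allows $M$ and $k$ to be part of the input.

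\emph{Hardness.} Take a polynomial-space machine that decides a PSPACE-complete language. For a given input, build the tape of Sec.~\ref{tape}. The final phase has index $2^{O(n)}$. For each lane of $X_2$ in which some gate outputs an accepting symbol, put in $S$ a link that lies on no other lane.

If $k<M$, use the clock of Sec.~\ref{clock}, with $s$ a sufficiently large multiple of $n+M$. By Lemma~\ref{lem3} and a union bound, with probability at least $0.99$ the system reaches a Nash equilibrium in the final phase. By Lemma~\ref{lem2}, this equilibrium uses $S$ exactly when the machine accepts.

If $k=M$, use the clock of Sec.~\ref{sync}. In every phase $\ell$, site 2 has a nonblank gate in layer $\ell-2$ or $\ell-1$, and all its nonblank gates have true outputs. So $S$ is used in all late rounds if the machine accepts, and never otherwise. Both networks are built in polynomial time.

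\emph{Time scales.} For (a), take a machine that never halts, with $n$ fixed, and let $s$ grow. Then $N$ is polynomial in $s$. For large $s$, at least $e^{s/3}$ phases are completed with probability at least $1-e^{-s/3}$. No equilibrium occurs during this time, since an equilibrium is never left. For (b), take a machine that increments a binary counter of $\Omega(n)$ bits cyclically. Then $N$ is polynomial in $n$, and $2^{\Omega(n)}$ different tape contents recur forever.\eop

The alternation between two configurations shown in Ref.~\cite{pys} occurs at $k=M$ and $\gamma=2$. By Theorems~\ref{thm1} and~\ref{thm2}, for three or more vehicles this is the only case with simultaneous moves in which quick settling is guaranteed.

\subsection{Recommended initial routes}

Theorem~\ref{thm2} uses initial routes of our choosing. In Ref.~\cite{pys} they minimize $\cH(\vs|\gamma_r)$, where $\gamma_r=1$ recommends shortest paths and $\gamma_r=\gamma$ recommends the social optimum. With more vehicles, the construction can be started from either recommendation.

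\begin{theorem}\label{thm3}
Fix an integer $\gamma\ge2$ and $\gamma_r\in\{1,\gamma\}$. Require the initial routes to be the unique minimizer of $\cH(\vs|\gamma_r)$.
\begin{enumerate}
\item[(a)] For every fixed $M\ge5$ and $2\le k<M$, statement (a) of Theorem~\ref{thm2} still holds.
\item[(b)] If $M$ is part of the input, \textsc{Forecast} is PSPACE-complete, already for $k=2$. The network in the reduction works for every $2\le k<M$.
\end{enumerate}
\end{theorem}

\pf \emph{The core.} Take the energy of Sec.~\ref{clock}, and give each of its $m$ blocks its own vehicle. Write $X^\nu$ for the block of vehicle $\nu=1,\dots,m$, and keep the names $A$, $B$, $G$ for the owners of $X_1$, $X_0$, $X_G$. The proofs of Lemmas~\ref{lem2} and~\ref{lem3} are unchanged. The \emph{core} is the network of Sec.~\ref{embed} without its locks and without $\cD$. For part (a) we omit the tape and the terms $E_3,E_4,E_5$, so that $m=3$ and the core is the single junction $P_1$.

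Suppose that each vehicle is either on one of its lanes or absent from the core. The potentials and the junction argument of Lemma~\ref{lem1} show that every cheapest path in the core from ${\rm in}(X^\nu)$ to ${\rm out}(X^\nu)$ is a lane, with the cost~(\ref{lanecost}).

\emph{Waiting for all vehicles.} Vehicles will enter the core in a random order, so we modify the weights before building it. Let $W_1$ exceed the sum of all weights, and let $W_2>mW_1$. Give $X_G$ an extra waiting lane $*$, with $w_*=0$ and $w_{p*}=2W_2$ for every lane $p$ of another block. For each lane $q\ne*$ of $X_G$, add $(2m-3)W_2$ to $w_q$. For each other block, with initial lane $p_0$, add $W_1$ to $w_p$ for all its lanes $p\ne p_0$, and add $W_1$ to $w_{p_0q}$ for all lanes $q\ne*$ of $X_G$.

While $G$ is absent or waiting, every other vehicle strictly prefers its initial lane. The waiting lane has total weight $(2m-2)W_2$ when all the others are present, and at most $(2m-4)W_2$ otherwise. Thus $G$ prefers it exactly when someone is absent. Once all are present, $G$ moves at its next selection to its best response, which by (R1)--(R4) is its own initial lane. From then on the added weights are constant over the non-waiting lanes of each vehicle, and the dynamics is that of Sec.~\ref{clock}.

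\emph{The surrounding network.} Let $\Gamma$ exceed the total cost of the core under any traffic. Build a road $R$ from stretches $r_\nu r'_\nu$ of length $\Gamma$, joined by roads $r'_\nu r_{\nu+1}$ of length $2\Gamma$. Let $Y$ exceed twice the total cost of the core and $R$ under any traffic. Give vehicle $\nu$ an origin $o_\nu$ and an exit node $e_\nu$. Add roads of length $Y$ from $o_\nu$ to $r_\nu$, from $r'_\nu$ to $e_\nu$, and from ${\rm out}(X^\nu)$ to $e_\nu$. Add a road of length $Y+\Gamma$ from $o_\nu$ to ${\rm in}(X^\nu)$.

Let $Z$ be a multiple of $\lambda-1$ that exceeds the total cost of everything built so far, under any traffic. Join each $e_\nu$ to $\cD$ by an \emph{exit road} of length $8Z$, and join $r'_m$ to $\cD$ by a road $F$ of length $9Z$. We add two vehicles.
\begin{itemize}
\item The \emph{starter} has a new origin. It is joined to $r_1$ by a road of length $8Z$, and to $\cD$ by a road $J$. The length of $J$ is $15Z$ if $\gamma_r=1$, and $22Z$ if $\gamma_r=\gamma$.
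\item The \emph{resident} starts at distance $4Z/(\lambda-1)$ from $\cD$, on $J$ if $\gamma_r=1$ and on $F$ if $\gamma_r=\gamma$. It adds $4Z$ to the cost of that road for another vehicle.
\end{itemize}
Let $\vs^*$ send each vehicle $\nu\le m$ along $o_\nu r_\nu r'_\nu e_\nu\cD$, the starter along $J$, and the resident straight to $\cD$.

\emph{The recommendation is $\vs^*$.} The path $o_\nu r_\nu r'_\nu e_\nu$ has length $2Y+\Gamma$, and every other path from $o_\nu$ to an exit node is longer. For $\gamma_r=1$, it follows that every route of $\vs^*$ is a unique shortest path. In particular, the starter's alternatives have length at least $16Z$.

For $\gamma_r=\gamma$, convexity gives
\begin{equation}\label{toll}
I^\gamma\ge(1+\theta)I-\theta\qquad\text{for integers }I\ge0\text{ and }0\le\theta\le2(\lambda-1).
\end{equation}
Take $\theta_e=1$ on the exit roads, $\theta_e=2(\lambda-1)$ on the resident's route, and $\theta_e=0$ elsewhere. The routes of $\vs^*$ share no link and cover all links with $\theta_e>0$, so they give equality in Eq.~(\ref{toll}) on every link. It therefore suffices to check that each is a unique shortest path for the link lengths $1+\theta_e$. In these lengths the exit roads measure $16Z$, the road $F$ measures $17Z$, and $J$ measures $22Z$. This settles the vehicles $\nu\le m$. The starter's alternatives measure at least $24Z$. The resident's route measures at most $12Z$, and its alternatives at least $16Z$.

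\emph{Entering the core.} We show by induction over the rounds that each vehicle $\nu\le m$ keeps its exit road, the resident keeps its route, and the starter uses $J$ or $R$ followed by $F$. Vehicle $\nu$ pays less than $9Z$ through its own exit road, and at least $9Z$ otherwise. The resident pays at most $8Z$, and at least $9Z$ otherwise. The starter would pay at least $24Z$ through an exit road. If $\gamma_r=1$, it pays less than $18Z$ through $F$ and $19Z$ on $J$. If $\gamma_r=\gamma$, it pays less than $22Z$ through $F$ and $22Z$ on $J$. Leaving $R$ between $r_1$ and $r'_m$ costs at least $Y$. So at its first selection the starter moves to the whole of $R$ followed by $F$, and it stays there.

A cheapest path from $o_\nu$ to $e_\nu$ uses only two of the roads of length $Y$ or $Y+\Gamma$, since the next possibility is four. Through the core it costs strictly between $2Y+\Gamma$ and $2Y+2\Gamma$. Through $r_\nu r'_\nu$ it costs $2Y+\Gamma$ before the starter moves, and at least $2Y+2\Gamma$ afterwards. Hence each vehicle $\nu\le m$ enters the core at its first selection after the starter's move, and never leaves it.

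Almost surely, then, the initial state of Sec.~\ref{clock} is reached. We have used $m+2$ vehicles, which is five in part (a), and the network has polynomial size. Both parts now follow as in the proof of Theorem~\ref{thm2}.\eop

\section{Conclusion}\label{concl}

We classified the worst-case behavior of repeated selfish re-routing to a common destination, on identical links with an integer cost exponent $\gamma\ge2$. The traffic settles quickly on every network when one vehicle moves at a time, or when all move and the interaction is purely pairwise. In every other case three vehicles can run a polynomial-space computation, and the long-run traffic is PSPACE-complete to predict, even though an equilibrium and a social optimum are both easy to find.

A small selfish fraction, a low vehicle density and an optimal recommendation therefore do not by themselves guarantee quick convergence. Theorem~\ref{thm3} has all three, with only two vehicles selected per round. The quick convergence seen in Ref.~\cite{pys} must also depend on the networks simulated there.

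Our networks are designed and very large, and we make no claim about random regular graphs or real highways. It remains open whether prediction from recommended routes is PSPACE-hard with a bounded number of vehicles, and whether the five vehicles of Theorem~\ref{thm3}(a) can be reduced to three.

\end{document}
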